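\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\bt}{\bar\tau}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{oss}{Remark}[section]

\title{A Short Proof of Flocking for a Delayed Leader-Follower Cucker-Smale System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the leader-follower Cucker-Smale system with distributed delay studied by Cicolani \cite{Cic}. Its solutions flock exponentially fast when the delays are bounded, the memory kernel is persistently exciting, and the common lower envelope of the communication functions has a divergent integral. We give a short, self-contained proof of this theorem. Variation of constants writes each velocity as an average of earlier velocities, and this one identity yields both the a priori bound and the contraction of the velocity diameter. A telescoping sum then bounds the relative positions. The argument also weakens the tail condition for the particle system, and it applies, without particle approximation, to compactly supported mean-field solutions transported by their characteristics.
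\end{abstract}

\section{Introduction}

The Cucker-Smale model \cite{CS} describes agents that adjust their velocities to those of the others, at a rate depending on distance. Without delay, all solutions flock if this rate is nonincreasing and has a divergent integral, as Ha and Liu \cite{HL} showed by means of a Lyapunov functional. With a communication delay, the velocity diameter need not be monotone, and past states have to be controlled as well.

Delayed models were studied for normalized weights in \cite{CH,H1} and under hierarchical leadership in \cite{PRV}. Somarakis and Baras \cite{SB} obtained delay-independent results from nonnegative matrix theory, and Haskovec \cite{H2} proved consensus for the first-order model with an arbitrary constant delay. Rodriguez Cartabia \cite{RC} showed that the divergent-integral criterion for flocking survives any constant delay. His method was extended to variable and distributed delays by Continelli \cite{Con1,Con2}. Following the first-order study \cite{CCP}, Cicolani \cite{Cic} adapted it to a system of leaders and followers. Our purpose is to give a simpler proof of the flocking theorem of \cite{Cic}.

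Let $(y_i,w_i)_{i=1}^m$ and $(x_i,v_i)_{i=1}^N$ be the positions and velocities in $\R^d$ of $m$ leaders and $N$ followers. For $t>0$ they satisfy $\dot y_i=w_i$, $\dot x_i=v_i$, and
\begin{align}
\dot w_i(t)&=\frac1m\sum_{j=1}^m\int_{t-\tau_1(t)}^tG(t-s)\,\psi(|y_i(t)-y_j(s)|)\,(w_j(s)-w_i(t))\,ds,\label{leaders}\\
\dot v_i(t)&=\frac1N\sum_{j=1}^N\int_{t-\tau_2(t)}^tG(t-s)\,\phi(|x_i(t)-x_j(s)|)\,(v_j(s)-v_i(t))\,ds\notag\\
&\quad+\frac1m\sum_{j=1}^m\int_{t-\tau_1(t)}^tG(t-s)\,\rho(|x_i(t)-y_j(s)|)\,(w_j(s)-v_i(t))\,ds.\label{followers}
\end{align}
We make the following assumptions.
\begin{itemize}
\item[(H1)] The functions $\psi,\phi,\rho:[0,\infty)\to(0,K]$ are Lipschitz continuous, where $K<\infty$.
\item[(H2)] The delays $\tau_1,\tau_2:[0,\infty)\to(0,\bt]$ are continuous, where $\bt<\infty$.
\item[(H3)] The kernel $G\ge0$ is locally integrable, $\int_0^{\bt}G\le1$, and for some $\eta>0$
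\[
\int_a^{a+\bt}\int_{r-\tau_1(r)}^rG(r-s)\,ds\,dr\ge\eta\qquad\text{for all }a\ge0.
\]
\end{itemize}
On $[-\bt,0]$ the positions and velocities are prescribed continuous functions, with no relation imposed between them. Let $X_0$ and $D_0$ be the diameters of the sets of all positions and of all velocities that occur in these initial histories, and let $C_0^V$ be the largest speed that occurs in them. Let $d_X(t)$ and $d_V(t)$ be the diameters of the sets of all $m+N$ positions and of all $m+N$ velocities at time $t$.

\begin{thm}\label{main}
Assume \textup{(H1)--(H3)} and
\begin{equation}\label{tail}
\int_0^\infty\kappa(r)\,dr=\infty,\qquad\kappa(r):=\min_{0\le\sigma\le r}\min\{\psi(\sigma),\phi(\sigma),\rho(\sigma)\}.
\end{equation}
Then, for every solution of \eqref{leaders}--\eqref{followers} with continuous initial histories, there are $d^*,\gamma>0$ such that
\begin{equation}\label{flock}
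\sup_{t\ge-\bt}d_X(t)\le d^*,\qquad d_V(t)\le D_0\,e^{-\gamma(t-\bt)}\quad\text{for all }t\ge0.
\end{equation}
Explicitly, with $c:=\eta e^{-4K\bt}$ and $R_0:=X_0+\bt C_0^V+3\bt D_0$, one may take any $d^*>R_0$ and $\gamma$ satisfying
\begin{equation}\label{constants}
\int_{R_0}^{d^*}\kappa(r)\,dr\ge\frac{2\bt D_0}{c},\qquad\gamma=\frac{c\,\kappa(d^*)}{2\bt}.
\end{equation}
\end{thm}

This contains \cite[Theorem 1.1]{Cic}, where the velocity bound reads $Ce^{-\gamma(t-2\bt)}$ and the delays are also bounded away from zero. The constants do not depend on $m$, $N$ or $d$.

The scheme of \cite{RC}, which \cite{Cic} follows, has four stages:
\begin{itemize}
\item[(a)] a maximum principle for the scalar projections of the velocities, proved by contradiction;
\item[(b)] a Gr\"onwall estimate of the diameter over a time window by the diameter at one instant;
\item[(c)] a differential inequality, with a case distinction, for the pair of agents realizing the latter;
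\item[(d)] a continuous majorant of the window diameters, constructed by induction and inserted into a Lyapunov functional together with the running maximum of $d_X$.
\end{itemize}
We replace (a)--(c) by one identity, formula \eqref{average}, which expresses a velocity as an average of earlier ones. Each such average contains a fixed share of the agent's own starting velocity, which gives the a priori bound. After a time $\bt$, all the averages contain one and the same contribution from the leaders, which gives the contraction. This contribution depends neither on the agent nor on the time, so different populations and different instants are compared in a single step. Stage (d) becomes a telescoping sum.

\begin{oss}
Several ingredients have earlier sources. Diameters over delay windows are taken from \cite{RC}, and the use of the leaders as a common influence from \cite{CCP,Cic}. That averages with a common part are close to each other is the Doeblin-Dobrushin principle for Markov chains \cite{Dob}; see \cite{MT,SB,H1} for its use in alignment models. Shrinking convex hulls and representation formulas are familiar in consensus theory \cite{Mor,PC}. For pointwise delays on rooted digraphs, a contraction toward a common point, with a factor depending on $N$, is obtained from projections and Gr\"onwall estimates in \cite[Proposition 3.6]{CiCoP}. Our telescoping sum is a discrete form of the functional of \cite{HL}. The contribution here is the direct passage from \eqref{average} to both velocity estimates, and the resulting proof.
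\end{oss}

As observed in \cite[Remark 1.1]{Cic}, condition \eqref{tail} asks more than a separate divergence condition on each function. Running our argument twice shows that separate conditions on the envelopes of $\psi$ and $\rho$ suffice, with no tail condition on $\phi$.

\begin{cor}\label{separate}
Assume \textup{(H1)--(H3)}, and set $\kappa_\psi(r):=\min_{[0,r]}\psi$ and $\kappa_\rho(r):=\min_{[0,r]}\rho$. If $\int_0^\infty\kappa_\psi=\int_0^\infty\kappa_\rho=\infty$, then every solution of \eqref{leaders}--\eqref{followers} with continuous initial histories satisfies \eqref{flock} for some $d^*,\gamma>0$.
\end{cor}

We next turn to the mean-field description, in which the leaders and the followers are probability measures $\mu_t$ and $\nu_t$ on $\R^{2d}$. The forces acting on them are
\begin{align*}
F_L(t,x,v)&=\int_{t-\tau_1(t)}^tG(t-s)\int\psi(|x-\bar x|)(\bar v-v)\,\mu_s(d\bar x,d\bar v)\,ds,\\
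F_F(t,x,v)&=\int_{t-\tau_2(t)}^tG(t-s)\int\phi(|x-\bar x|)(\bar v-v)\,\nu_s(d\bar x,d\bar v)\,ds\\
&\quad+\int_{t-\tau_1(t)}^tG(t-s)\int\rho(|x-\bar x|)(\bar v-v)\,\mu_s(d\bar x,d\bar v)\,ds.
\end{align*}
By a \emph{mean-field solution} we mean a pair of weakly continuous curves $(\mu_t,\nu_t)_{t\ge-\bt}$, with supports uniformly bounded on bounded time intervals, such that for $t\ge0$ the measures $\mu_t$ and $\nu_t$ are the push-forwards of $\mu_0$ and $\nu_0$ by the flows of $(v,F_L)$ and $(v,F_F)$. This covers both regimes of \cite{Cic}, since finitely many leaders correspond to $\mu_t=\frac1m\sum_j\delta_{(y_j(t),w_j(t))}$. We define $d_X$, $d_V$, $X_0$, $D_0$ and $C_0^V$ as before, as suprema over the sets $S_t:=\supp\mu_t\cup\supp\nu_t$.

\begin{thm}\label{kinetic}
Assume \textup{(H1)--(H3)} and \eqref{tail}. Then every mean-field solution in the above sense satisfies \eqref{flock}, with the constants \eqref{constants}.
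\end{thm}

The solutions constructed in \cite[Theorem 1.2]{Cic} are of this type, so we recover the flocking statement \cite[Theorem 1.3]{Cic}. We do not revisit well-posedness or Wasserstein stability, and our proofs use neither.

Section \ref{particles} contains the proofs of Theorem \ref{main} and Corollary \ref{separate}. Theorem \ref{kinetic} is proved in Section \ref{meanfield}.

\section{Unconditional flocking of the particle system}\label{particles}

\subsection{Preliminaries}

We label all $m+N$ agents by one index, write $(z_i,u_i)$ for the position and velocity of agent $i$, and let $\mathcal L$ be the set of leaders. Equations \eqref{leaders}--\eqref{followers} take the form
\begin{equation}\label{system}
\dot u_i(r)=\sum_j\int_{r-\bt}^rA_{ij}(r,s)\,(u_j(s)-u_i(r))\,ds,\qquad A_{ij}\ge0,
\end{equation}
where $A_{ij}$ is set to zero wherever there is no interaction. By (H1)--(H3), the total rate $\alpha_i(r):=\sum_j\int_{r-\bt}^rA_{ij}(r,s)\,ds$ is at most $2K$. Moreover, every agent $i$ is influenced by the leaders:
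\begin{equation}\label{minor}
A_{ij}(r,s)\ge\frac1m\,G(r-s)\,\kappa(|z_i(r)-z_j(s)|)\qquad\text{for }j\in\mathcal L,\ s\in[r-\tau_1(r),r].
\end{equation}
Consider the compact convex sets
\[
V[a,b]:=\conv\{u_j(s):\ j\text{ any agent},\ a\le s\le b\},
\]
and recall that a set and its convex hull have the same diameter.

An average of points of a compact convex set $V$, that is, an integral against a probability measure, lies in $V$. Hence, if we \emph{split off} from its weights a part of mass $\theta$ and barycentre $p$, leaving nonnegative weights, then the average lies in $\theta p+(1-\theta)V$.

\subsection{The flocking estimate}

\begin{lem}\label{key}
Let $a\ge0$.
\begin{itemize}
\item[\textup{(i)}] For every $b\ge a$ we have $\diam V[a-\bt,b]=\diam V[a-\bt,a]$.
\item[\textup{(ii)}] If $|z_i(r)-z_j(s)|\le R$ for all $i,j$, all $r\in[a,a+\bt]$ and all $s\in[r-\bt,r]$, then
\[
\diam V[a+\bt,a+2\bt]\le(1-c\,\kappa(R))\,\diam V[a-\bt,a].
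\]
\end{itemize}
\end{lem}

\begin{proof}
Let $b\ge a$, $V:=V[a-\bt,b]$ and $\varepsilon:=e^{-2K(b-a)}$. Fix an agent $i$ and a time $t\in[a,b]$. On $[a,t]$, the function $E(r):=\exp(-\int_r^t\alpha_i)$ satisfies $E'=\alpha_iE$ and $E\ge\varepsilon$. Integrating $(Eu_i)'$ and using \eqref{system}, we get
\begin{equation}\label{average}
u_i(t)=E(a)\,u_i(a)+\sum_j\int_a^t\int_{r-\bt}^rE(r)A_{ij}(r,s)\,u_j(s)\,ds\,dr.
\end{equation}
The weights are nonnegative and their total mass is $E(a)+\int_a^tE'=1$. Thus \eqref{average} is an average of points of $V$.

(i) Splitting off the weight $\varepsilon$ at $u_i(a)$ gives
\[
u_i(t)\in\varepsilon\,V[a-\bt,a]+(1-\varepsilon)V.
\]
For $t\in[a-\bt,a]$ this inclusion is trivial. The convex set on the right therefore contains $V$, and so
\[
\diam V\le\varepsilon\diam V[a-\bt,a]+(1-\varepsilon)\diam V.
\]
Since $\diam V$ is finite, $\diam V\le\diam V[a-\bt,a]$. The reverse inequality is clear.

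(ii) Take $b=a+2\bt$ and $t\in[a+\bt,b]$. By \eqref{minor}, we may split off from \eqref{average} the part
\[
\theta p:=\frac{\varepsilon\,\kappa(R)}{m}\sum_{j\in\mathcal L}\int_a^{a+\bt}\int_{r-\tau_1(r)}^rG(r-s)\,u_j(s)\,ds\,dr.
\]
By (H3), its mass satisfies $\theta\ge\varepsilon\kappa(R)\eta=c\,\kappa(R)$. Neither $\theta$ nor $p$ depends on $i$ or $t$. Hence $V[a+\bt,b]\subset\theta p+(1-\theta)V$, and we conclude by taking diameters and using (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $n\ge0$, in agreement with the definitions of $D_0$ and $R_0$, set
\[
D_n:=\diam V[(2n-1)\bt,2n\bt],\qquad R_n:=\bt(C_0^V+D_0)+X_0+2\bt(D_0+\dots+D_n).
\]
By Lemma \ref{key}(i), $D_{n+1}\le D_n$ and $d_V(t)\le D_n$ for $t\ge(2n-1)\bt$, and all speeds are at most $C_0^V+D_0$. For $0\le r\le2(n+1)\bt$, $s\in[r-\bt,r]$ and $s_+:=\max\{s,0\}$, it follows that
\begin{equation}\label{distance}
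\begin{split}
|z_i(r)-z_j(s)|&\le|z_i(r)-z_i(s_+)|+|z_i(s_+)-z_j(s)|\\
&\le\bt(C_0^V+D_0)+X_0+\int_0^{s_+}d_V(t)\,dt\le R_n.
\end{split}
\end{equation}
Lemma \ref{key}(ii) with $a=2n\bt$ now gives
\begin{equation}\label{recursion}
D_{n+1}\le(1-c\,\kappa(R_n))\,D_n.
\end{equation}
Since $\kappa$ is nonincreasing and $R_{n+1}-R_n=2\bt D_{n+1}\le2\bt D_n$, we deduce
\[
\int_{R_n}^{R_{n+1}}\kappa(r)\,dr\le2\bt\,\kappa(R_n)D_n\le\frac{2\bt}{c}\,(D_n-D_{n+1}).
\]
Summation yields $\int_{R_0}^{R_n}\kappa\le2\bt D_0/c$ for every $n$. By \eqref{tail} there is a $d^*$ as in \eqref{constants}, and $R_n\le d^*$ for all $n$ because $\kappa>0$. Thus $d_X\le d^*$ on $[0,\infty)$, by \eqref{distance} with $s=r$, while $d_X\le X_0\le d^*$ on $[-\bt,0]$.

Finally, \eqref{recursion} gives $D_n\le e^{-nc\kappa(d^*)}D_0=e^{-2n\bt\gamma}D_0$. Given $t\ge0$, choose $n\ge0$ with $|t-2n\bt|\le\bt$. Then $d_V(t)\le D_n\le D_0e^{-\gamma(t-\bt)}$.
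\end{proof}

\begin{proof}[Proof of Corollary \ref{separate}]
About $\kappa$, the preceding proofs use only that it is positive and nonincreasing, has a divergent integral, and satisfies \eqref{minor} along the given solution. The leaders form a closed system, for which $\kappa_\psi$ has these properties. By \eqref{distance} and the boundedness of $(R_n)$ for that system, all arguments of $\psi$ in \eqref{leaders} stay below a constant $d_L$. The corresponding values of $\psi$ are therefore at least $\lambda:=\kappa_\psi(d_L)>0$. Since $\lambda\kappa_\rho/K\le\min\{\lambda,\kappa_\rho\}$, the function $\lambda\kappa_\rho/K$ has the required properties for the full system.
\end{proof}

\section{Flocking in the mean-field regime}\label{meanfield}

Formula \eqref{average} concerns one trajectory at a time, so it can be applied directly to characteristics.

\begin{proof}[Proof of Theorem \ref{kinetic}]
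Let $(z_i,u_i)$ range over the leader characteristics starting in $\supp\mu_0$ and the follower characteristics starting in $\supp\nu_0$. On bounded time intervals the forces are locally Lipschitz in $(x,v)$ and grow at most linearly, so the flows are continuous. The initial supports are compact, and hence for $s\ge0$ the set $S_s$ consists exactly of the points $(z_i(s),u_i(s))$. Let $V[a,b]$ be the closed convex hull of the velocities occurring in $S_s$ for $a\le s\le b$. It is compact by the assumption on the supports.

Each characteristic satisfies
\[
\dot u_i(r)=\int(\bar v-u_i(r))\,Q_{i,r}(ds,d\bar x,d\bar v),
\]
where the nonnegative measure $Q_{i,r}$ is read off from $F_L$ or $F_F$. It has mass $\alpha_i(r)\le2K$, it is carried by the points with $s\in[r-\bt,r]$ and $(\bar x,\bar v)\in S_s$, and
\begin{equation}\label{minor2}
Q_{i,r}\ge\kappa(|z_i(r)-\bar x|)\,G(r-s)\,\mathbf 1_{[r-\tau_1(r),r]}(s)\,\mu_s(d\bar x,d\bar v)\,ds.
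\end{equation}
In the notation of Lemma \ref{key}, formula \eqref{average} becomes
\[
u_i(t)=E(a)\,u_i(a)+\int_a^tE(r)\int\bar v\,Q_{i,r}(ds,d\bar x,d\bar v)\,dr,
\]
which is again an average of points of $V$. The proof of part (i) of the lemma is unchanged. In part (ii), the hypothesis becomes $|z_i(r)-\bar x|\le R$ for all $(\bar x,\bar v)\in S_s$, with $i,r,s$ as before. By \eqref{minor2} we can then split off
\[
\theta p:=\varepsilon\,\kappa(R)\int_a^{a+\bt}\int_{r-\tau_1(r)}^rG(r-s)\int\bar v\,\mu_s(d\bar x,d\bar v)\,ds\,dr.
\]
This part has mass $\theta\ge c\,\kappa(R)$ and is independent of $i$ and $t$, so part (ii) holds as well.

Estimate \eqref{distance} remains valid with $\bar x$ in place of $z_j(s)$, for any $(\bar x,\bar v)\in S_s$. Indeed, if $s\ge0$ then $\bar x=z_j(s)$ for some $j$, and if $s<0$ then $|z_i(0)-\bar x|\le X_0$. We obtain \eqref{recursion}, and the rest of the proof of Theorem \ref{main} applies word for word.
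\end{proof}

\section{Conclusions}

Under (H1)--(H3) and \eqref{tail}, flocking rests on two features of the model: each agent has a bounded total interaction rate, and all agents receive a common contribution from the leaders. Inserted into the variation-of-constants formula, the first prevents the velocity diameter over a memory window from growing, and the second contracts it within a time $2\bt$. The interaction among followers enters only through its sign and its upper bound. The number of agents plays no role, which is why the same proof serves the particle system and both mean-field regimes.

\end{document}
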